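# MINIMAX RATES FOR RECOVERING A COMMON SPECTRUM FROM RANDOMLY MISALIGNED NOISY REPLICATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a signal of Hölder smoothness $\alpha$ from $M$ independent replicates, each recorded at $n$ points in Gaussian noise of known variance. The sampling points undergo unobserved, centered, order-preserving random shifts of size $\tau$, whose law is unknown. For $\tau$ of order $1/n$, Antoniadis, Bigot, Lambert-Lacroix and Letué bounded the mean integrated squared error by $Cn^{-2\alpha/(2\alpha+1)}$. We determine the minimax risk up to constant factors, for all $n$, $M$, $\tau\le 1$ and $\alpha$, in two settings. When the shifts have variance at most $\tau^2$, it is $(nM)^{-2\alpha/(2\alpha+1)}+n^{-2\alpha}+\tau^2/M+\tau^{2\min(\alpha,2)}$, and it is attained without knowing $\alpha$ or $\tau$. When the shifts are bounded by $\tau$, the rate is the same for $\alpha\le2$. For $\alpha>2$, the term $\tau^4$ is replaced by $\tau^{2\alpha}$ plus finitely many terms, one for each moment of the shifts up to an explicit order. This rate is attained by a nonlinear multi-scale estimator that uses $\tau$ and the parameters of the Hölder ball.

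**Key words:** curve estimation, misalignment, minimax rates, Berkson errors, Hermite polynomials, moment matching, mean integrated squared error.

## 1 Introduction

Replicated time-of-flight mass spectra differ through detector noise and through small nonlinear errors along the $m/z$ axis. Before they can be compared, a reference spectrum has to be estimated from the misaligned data. Antoniadis *et al.* [1] model the $m/z$ errors as centered random shifts of an equispaced grid of $n$ points. The shifts preserve the order of the points and have variances $O(n^{-2})$. Theorem 3.1 of [1] states that the average of $M$ individually denoised spectra has mean integrated squared error $O(n^{-2\alpha/(2\alpha+1)})$ over a Hölder ball of smoothness $\alpha$. This is the optimal rate for a single spectrum. It does not show what is gained by replication, or how much misalignment can be tolerated.

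Several neighboring problems have been studied. Porto *et al.* [15] obtain nearly optimal rates for wavelet shrinkage of one signal on a jittered design, and Chang *et al.* [8] compare the two orders of averaging and thresholding for aligned copies. Cai and Yuan [7] give minimax rates for the pointwise mean of discretely sampled random curves; under misalignment, that mean is a blurred version of the signal. For the signal itself, the closest results concern curves that are translated as a whole. Bigot and Gadat [3] obtain deconvolution rates when the law of the translation is known. Bigot and Gendre [4] allow an unknown law and prove the upper bound $n^{-1}+(nM)^{-2\alpha/(2\alpha+1)}$ for estimation up to a translation. They assume Sobolev smoothness $\alpha\ge2$, a first Fourier coefficient bounded away from zero, and $M\asymp n^\beta$ with $\beta<1/6$. In the model of [1], each spectrum carries $n$ shifts with an arbitrary joint law, and to our knowledge the minimax rate has not been determined.

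In this paper we find that rate, with no logarithmic gap, for every number of replicates and every shift size $\tau\le1$. For $\alpha>2$ the answer depends on how the size is measured. Under a variance bound, no estimator has worst-case risk of smaller order than $\tau^4$, however many spectra are recorded. Under an almost sure bound, the risk can be brought down to order $\tau^{2\alpha}$ by using higher moments of the intensities, although the law of the shifts is unknown and may change from point to point. The rates between these two levels depend on the behavior of the signal near its critical points.

Section 2 sets up the model and treats the variance bound. Section 3 contains the main result, on bounded shifts, with its estimator and an example. Section 4 discusses limitations. The proofs are collected in the Appendix.

## 2 Averaging misaligned spectra

### 2.1 Model and notation

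Let $\alpha,R>0$ and let $d$ be the largest integer strictly less than $\alpha$. The Hölder ball $\Lambda^\alpha(R)$ consists of the functions on $[0,1]$ with $\|f^{(\nu)}\|_\infty\le R$ for $0\le\nu\le d$ and $|f^{(d)}(s)-f^{(d)}(t)|\le R|s-t|^{\alpha-d}$. With $t_i=i/n$, we observe

$$Y_i^k=f(T_i^k)+\sigma\epsilon_i^k,\qquad T_i^k=t_i+\delta_i^k,\qquad i=1,\dots,n,\quad k=1,\dots,M. \tag{1}$$

The $\epsilon_i^k$ are independent standard normal variables, and $\sigma>0$ is known. The vectors $\boldsymbol\delta^1,\dots,\boldsymbol\delta^M$ are independent of each other and of the noise. They have a common unknown law $P$ under which

$$\mathbb E\,\delta_i=0\quad(1\le i\le n),\qquad 0\le T_1\le\dots\le T_n\le1. \tag{2}$$

These are the centering and ordering conditions of [1]. The dependence within one spectrum is otherwise arbitrary.

For $0<\tau\le1$, let $\mathcal V(\tau)$ be the set of laws satisfying (2) and $\mathrm{var}(\delta_i)\le\tau^2$ for all $i$. Let $\mathcal B(\tau)\subset\mathcal V(\tau)$ be the set of those with $|\delta_i|\le\tau$ almost surely. The setting of [1] is $\mathcal V(\tau)$ with $\tau\asymp1/n$. For a class $\mathcal P$ of laws, the minimax risk is

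$$\mathcal R(\mathcal P)=\inf_{\hat f}\ \sup_{f\in\Lambda^\alpha(R)}\ \sup_{P\in\mathcal P}\ \mathbb E\|\hat f-f\|_2^2 .$$

The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $\alpha,R,\sigma$, and on the order $r$ below where it appears. They never depend on $n$, $M$ or $\tau$. We put

$$\psi_0=(nM)^{-2\alpha/(2\alpha+1)}+n^{-2\alpha}+\tau^{2\alpha}+\frac{\tau^2}{M}.$$

### 2.2 Denoising the mean spectrum

Fix an integer $r\ge1$. Let $\mathcal S_J$ be the space of functions that are polynomials of degree less than $r$ on each of the $2^J$ dyadic subintervals of $[0,1]$. Write $\bar Y_i=M^{-1}\sum_kY_i^k$. Define $\hat f$ as a minimizer of

$$\frac1n\sum_{i=1}^n\big(\bar Y_i-g(t_i)\big)^2+\frac{2\sigma^2r2^J}{nM}$$

over $g\in\mathcal S_J$ and $1\le2^J\le n/(4r)$. If $n<4r$, set $\hat f=0$. This estimator does not use $\alpha$, $R$ or $\tau$.

**Theorem 2.1** *Let $0<\alpha\le r$. In model (1), for all $n,M\ge1$ and $0<\tau\le1$,*

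$$c(\psi_0+\tau^4)\le\mathcal R(\mathcal V(\tau))\le\sup_{f\in\Lambda^\alpha(R)}\sup_{P\in\mathcal V(\tau)}\mathbb E\|\hat f-f\|_2^2\le C(\psi_0+\tau^4).$$

*Moreover $\mathcal R(\mathcal B(\tau))\ge c\psi_0$. In particular, both minimax risks are of order $\psi_0$ when $\alpha\le2$.*

For $\tau\asymp1/n$ the rate over $\mathcal V(\tau)$ is

$$(nM)^{-2\alpha/(2\alpha+1)}+n^{-2\min(\alpha,2)} .$$

This is of smaller order than the bound of [1] whenever $n$ and $M$ both tend to infinity.

**Remark 2.1** *Independence of the vectors $\boldsymbol\delta^k$ is not stated explicitly in [1]. Without it, our proof gives the same upper bound with $\tau^2$ in place of $\tau^2/M$, which still implies the rate of [1] when $\tau\asymp1/n$. The last display of the proof in [1] carries an extra factor $M^{-1}$ that is absent from the theorem stated there. By the lower bound above, this factor cannot hold uniformly in $M$.*

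## 3 Bounded shifts and multi-scale moment correction

From now on $\alpha>2$. The term $\tau^4$ comes from the bias of the mean spectrum, whose leading part is $\frac12f''(t_i)\,\mathrm{var}(\delta_i)$. Our proof that it cannot be removed uses rare but very large shifts. We now exclude these.

The shifts in (1) are Berkson errors in the design. Nonparametric methods for such errors typically use a known error law, as in Delaigle *et al.* [10], or an instrument, as in Schennach [16]. For parametric models, Wang [19] bases estimation on the first two conditional moments of the response, and Weller and Goyal [20] study nonlinear estimators under sampling jitter. Small-error expansions of the bias appear in Chesher [9]. Evdokimov and Zeleneev [12] use them, with an instrument, to reduce the bias of errors-in-variables regression at points where the derivative does not vanish. Here there is no instrument, and critical points cannot be excluded, since every peak has one.

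### 3.1 The minimax rate

Put $\ell=\max(1,n\tau)$ and $\tau_*=\max(\tau,1/n)=\ell/n$. Let

$$K=\text{the largest integer strictly less than }\max\{\alpha,\ 2\alpha(\alpha-2)\}.$$

For $j\ge2$ define

$$\Gamma_j(b,w)=nM\,\ell^{\,j-1}\,b^{2j\alpha+1}\,(w/\tau)^{2j(j-1)}$$

and

$$\psi_j=\sup\Big\{b^{2\alpha}\,\frac wh\ :\ 0<b\le w\le h\le1,\quad b^\alpha\le h^{\alpha-2}w^2(\tau/w)^j,\quad \Gamma_j(b,w)\le1\Big\}. \tag{3}$$

After taking logarithms, (3) is a linear program in three variables.

**Theorem 3.1** *Let $\alpha>2$. In model (1), for all $n,M\ge1$ and $0<\tau\le1$,*

$$\mathcal R(\mathcal B(\tau))\asymp\psi_0+\sum_{j=2}^K\psi_j .$$

*The upper bound is attained by the estimator $\tilde f$ of Section 3.2, which uses $\alpha,R,\sigma$ and $\tau$.*

To interpret (3), take a signal that oscillates on the scale $h$ with amplitude $h^\alpha$. A fraction of order $w/h$ of the axis lies at distance about $w$ from a critical point, and there the signal varies by $h^{\alpha-2}w^2$. Add a bump of width $b$ and height $b^\alpha$ in this region. The second constraint says that a change in the law of the shifts can hide the bump from all moments of the intensities of order less than $j$. The third says that the remaining change, in the moments of order $j$ and above, cannot be detected.

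One always has $\psi_j\le\tau^4$, because $b^\alpha\le\tau^\alpha$ if $w\le\tau$ and $b^\alpha\le\tau^2$ otherwise. The next result says exactly when the smallest possible order, $\tau^{2\alpha}$, is reached.

**Corollary 3.1** *Let $\alpha>2$. Along any sequence of $(n,M,\tau)$ with $1/n\le\tau\le1$, we have $\mathcal R(\mathcal B(\tau))=O(\tau^{2\alpha})$ if and only if*

$$\max\big\{\tau^{2-2\alpha},\ (n\tau^{2\alpha+1})^{-K}\big\}=O(M).$$

For $\tau=1/n$, the interpolation rate $n^{-2\alpha}$ therefore requires of the order of $n^{2\alpha K}$ spectra, whereas $n^{2\alpha}$ suffice without shifts.

### 3.2 The estimation algorithm

Where $f$ is locally invertible, (2) gives $\mathbb E f^{-1}(f(T_i))=t_i$ for every admissible $P$. Averaging inverse functions is the principle used for increasing curves by Dupuy *et al.* [11]. We apply it locally, with a truncated inverse series of a pilot polynomial. Powers of the noiseless intensities are estimated by Hermite polynomials, as in Lepski *et al.* [14] and Cai and Low [6]. We write $\mathcal H_j(y,v)=v^{j/2}He_j(y/\sqrt v)$, where $He_j$ is the monic Hermite polynomial for the standard normal law.

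Fix $x\in[0,1]$ and a large constant $L=L(\alpha,R)$, specified in the Appendix. All polynomials in this subsection have degree at most $d$, and ties are broken by a fixed rule. Given a pilot polynomial $p$ and a dyadic scale $b\in[L\tau_*,1]$, the correction $\hat q(p,b)$ is computed as follows.

1. Put $u=\max_{1\le\nu\le d}|p^{(\nu)}(x)|b^{\nu-1}$. Let $w$ be the largest number in $[b,1]$ such that $|p^{(\nu)}(x)|w^{\nu-1}\le u$ for $1\le\nu\le d$, and put $a=uw$. Call an order $j\ge2$ *active* if $a(\tau/w)^j>b^\alpha$. Let $m$ be the largest active order not exceeding $K$, with $m=1$ if there is none. All the orders $2,\dots,m$ are then active.

2. Cut the dyadic interval of length $b$ containing $x$ into $3d$ equal closed parts. Let $I$ be a part on which $\min|p'|$ is largest.

3. If $m\ge2$, then $p'$ has no zero on $I$ (see the proof of Lemma A.1). For $t\in I$, let $p^{-1}$ be the local inverse of $p$ near $t$, and define $c_j(t)$ by
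$$p'(t)\{p^{-1}(p(t)+z)-t\}=z+c_2(t)z^2+c_3(t)z^3+\cdots .$$

4. For each $j=2,\dots,m$, divide the indices $i$ with $t_i\in I$ into consecutive blocks with sizes between $\ell_j$ and $2\ell_j-1$, where
$$\ell_j=\big\lceil n\tau\,b^\alpha(w/\tau)^j/a\big\rceil\le\lceil n\tau\rceil .$$
Let $A_j(i)$ be the block containing $i$.

5. Put $X_i^k=Y_i^k-p(t_i)$, and let $\bar X_A^k$ be its average over a block $A$. Define $\hat q(p,b)$ as the least squares polynomial fitted, at the points $t_i\in I$, to
$$V_i=\frac1M\sum_{k=1}^M\Big\{X_i^k+\sum_{j=2}^mc_j(t_i)\,\mathcal H_j\Big(\bar X^k_{A_j(i)},\frac{\sigma^2}{|A_j(i)|}\Big)\Big\}.$$

The corrections are applied from coarse to fine scales. Put

$$\|q\|_{(b)}=\max_{0\le\nu\le d}b^{\nu-\alpha}|q^{(\nu)}(x)|,\qquad \mathcal L_b=\{q:\ b^{\nu-\alpha}q^{(\nu)}(x)\in\mathbb Z,\ 0\le\nu\le d\}.$$

Start with $b=1$ and $p_1=0$. While $b\ge L\tau_*$, compute $\hat q=\hat q(p_b,b)$, and replace it by $0$ if $\|\hat q\|_{(b)}>2L$. Let $p_{b/2}$ be the point of $\mathcal L_{b/2}$ nearest to $p_b+\hat q$ in the norm $\|\cdot\|_{(b/2)}$, and halve $b$. At the first $b<L\tau_*$, return $\tilde f(x)=p_b(x)$.

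The rounding is Le Cam's discretization device for one-step estimators (see [18], Section 5.7). It allows the same data to be used at every scale.

### 3.3 An example

Take $\alpha=3$, $\tau=1/n$ and $M\asymp n^\beta$, so that $K=5$. Table 1 gives the rate of Theorem 3.1; the computation is in the Appendix. Over $\mathcal V(1/n)$, the rate stops improving at $n^{-4}$ when $\beta=11/3$. Over $\mathcal B(1/n)$ it changes form seven times, and on two intermediate ranges further replication does not improve it.

Table 1: Exponent $\vartheta$ such that $\mathcal R(\mathcal B(1/n))\asymp n^{-\vartheta}$, for $\alpha=3$.

| Range of $\beta$ | $\vartheta$ | Leading term |
|---|---|---|
| $[0,\ 11/3]$ | $6(1+\beta)/7$ | $\psi_0$ |
| $[11/3,\ 71/8]$ | $(78+6\beta)/25$ | $\psi_2$ |
| $[71/8,\ 41/4]$ | $21/4$ | $\psi_3$ |
| $[41/4,\ 208/15]$ | $(132+3\beta)/31$ | $\psi_3$ |
| $[208/15,\ 71/5]$ | $28/5$ | $\psi_4$ |
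| $[71/5,\ 646/31]$ | $(246+2\beta)/49$ | $\psi_4$ |
| $[646/31,\ 30]$ | $(396+\beta)/71$ | $\psi_5$ |
| $[30,\ \infty)$ | $6$ | $\psi_0$ |

## 4 Discussion

Denoising the mean spectrum is rate optimal under a variance bound on the shifts. It remains so for bounded shifts whenever $\tau^4\le\psi_0$, in particular when $\alpha\le2$ or $M\le\tau^{-2}$. The gain from moment correction thus concerns smooth signals and large collections of spectra. The estimator $\tilde f$ is not adaptive, its constants have not been optimized, and we make no claim about its numerical performance. Adaptation over $\mathcal B(\tau)$ for $\alpha>2$, and tail conditions between the two considered here, are left open.

## Mathematical appendix

### A.1 Background results

**(F1) Polynomials on a grid.** Let $I\subset[0,1]$ be an interval with $n|I|\ge4r$, and let $q$ have degree less than $r$. Then

$$\frac1n\sum_{t_i\in I}q(t_i)^2\asymp|I|\sup_Iq^2\asymp\int_Iq^2 .$$

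Indeed, the design points in $I$ contain at least $cn|I|$ disjoint arithmetic progressions of $r$ points with step at least $c|I|$, and Lagrange interpolation applies to each.

In step 5 of Section 3.2, assume $L\ge12d(d+1)$, which also makes the blocks of step 4 exist. Expanding the least squares fit in an empirically orthonormal basis then gives

$$b^\nu\hat q^{(\nu)}(x)=\sum_{t_i\in I}\omega_{\nu i}V_i,\qquad|\omega_{\nu i}|\le\frac C{nb},\qquad0\le\nu\le d. \tag{4}$$

**(F2) Model selection** (Birgé and Massart [5], Theorem 2, with constant weights). Let $y\sim N(\mu,v\,\mathrm{Id}_n)$. Let $\Pi_J$ be the orthogonal projections on finitely many subspaces with distinct dimensions $D_J\ge1$. If $\hat J$ minimizes $|y-\Pi_Jy|^2+2vD_J$, then, with a universal $C$,

$$\mathbb E|\Pi_{\hat J}y-\mu|^2\le C\min_J\{|\mu-\Pi_J\mu|^2+vD_J\}.$$

**(F3) Assouad's lemma** ([17], Theorem 2.12). Let $f_\xi=f_0+\sum_{\kappa=1}^N\xi_\kappa\gamma_\kappa$ belong to $\Lambda^\alpha(R)$ for all $\xi\in\{0,1\}^N$, where the $\gamma_\kappa$ have disjoint supports. Associate a law $P_\xi\in\mathcal P$ with each $\xi$. Suppose that the Kullback–Leibler divergence between the data distributions is at most $1$ whenever $\xi$ and $\xi'$ differ in one coordinate. Then $\mathcal R(\mathcal P)\ge c\sum_\kappa\|\gamma_\kappa\|_2^2$. The case $N=1$ is the two-point bound.

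**(F4) Hermite polynomials.** If $y\sim N(z,v)$, then $\mathbb E\,\mathcal H_j(y,v)=z^j$ and

$$\mathrm{var}\,\mathcal H_j(y,v)=\sum_{\nu=1}^j\binom j\nu^2\nu!\,v^\nu z^{2(j-\nu)}\le C_j\,v(v+z^2)^{j-1}.$$

We also use the usual scaling property of Hölder balls. For a fixed $\varphi\in C_c^\infty(0,1)$ and $0<s\le1$, any sum of functions $s^\alpha\varphi((\cdot-y)/s)$ over disjoint intervals $(y,y+s)$ lies in $\Lambda^\alpha(C_\varphi)$.

### A.2 Proof of Theorem 2.1

**Upper bound.** The case $n<4r$ is trivial. Put $\mu_i=M^{-1}\sum_kf(T_i^k)$. If $\alpha\le1$, Jensen's inequality gives $\mathbb E(\mu_i-f(t_i))^2\le R^2\tau^{2\alpha}$. If $\alpha>1$, Taylor's formula and $\mathbb E\delta_i=0$ give $|\mathbb E\mu_i-f(t_i)|\le R\tau^{\min(\alpha,2)}$, and $\mathrm{var}(\mu_i)\le R^2\tau^2/M$. This last bound is the only use of independence between the $\boldsymbol\delta^k$; without it, $\mathrm{var}(\mu_i)\le R^2\tau^2$.

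Given the shifts, $\bar Y\sim N(\mu,\sigma^2M^{-1}\mathrm{Id}_n)$. By (F1), the restriction of $\mathcal S_J$ to the grid has dimension $r2^J$. Piecewise Taylor expansion approximates $f$ in $\mathcal S_J$ with uniform error $C2^{-J\alpha}$. Applying (F2) conditionally, we obtain

$$\mathbb E\,\frac1n\sum_i(\hat f-f)^2(t_i)\le C\Big\{\tau^{2\min(\alpha,2)}+\frac{\tau^2}M+\min_{1\le2^J\le n/(4r)}\Big(2^{-2J\alpha}+\frac{2^J}{nM}\Big)\Big\}\le C(\psi_0+\tau^4).$$

Let $g$ be the piecewise Taylor approximation of $f$ at the finest level, so that $\|f-g\|_\infty\le Cn^{-\alpha}$. Applying (F1) to $\hat f-g$ on each cell of that level transfers the bound to $\mathbb E\|\hat f-f\|_2^2$.

**Lower bound.** We treat the terms separately, using (F3). Constructions (a) to (c) use laws in $\mathcal B(\tau)$.

*(a) The first two terms of $\psi_0$.* Take zero shifts. The signals $0$ and $cn^{-\alpha}\sin(\pi nt)$ give the same data, so the risk is at least $cn^{-2\alpha}$. Now put $b=(nM)^{-1/(2\alpha+1)}$. We may assume $b\ge1/n$. Take $\lfloor1/b\rfloor$ bumps of width $b$ and height $\eta b^\alpha$, with $\eta$ a small constant. Each covers at most $2nb$ design points, so the divergence between neighbors is at most $C\eta^2nMb^{2\alpha+1}\le1$. The risk is at least $cb^{2\alpha}$.

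*(b) The term $\tau^{2\alpha}$.* Put $G=\lceil2/\tau\rceil$ and $\lambda=1/G\in[\tau/3,\tau/2]$. Let $S_0=0$ and $S_G=1$. Let $S_1,\dots,S_{G-1}$ be independent variables with

$$\mathbb ES_g=g\lambda,\qquad S_g\in\Omega_g=[g\lambda-\lambda/2,\ g\lambda+\lambda/2].$$

With $U$ uniform on $[0,1)$ and independent of these, set

$$T_i=S_{\lfloor Gt_i+U\rfloor}. \tag{5}$$

The $T_i$ are ordered, $\mathbb ET_i=t_i$, and $|T_i-t_i|\le3\lambda/2\le\tau$. So (5) defines a law in $\mathcal B(\tau)$. When $S_g=g\lambda$ for all $g$, the signals $0$ and $c\lambda^\alpha\sin(\pi t/\lambda)$ give the same data. The risk is at least $c\tau^{2\alpha}$.

*(c) The term $\tau^2/M$.* Fix a nonzero $f_*\in C_c^\infty(1/4,3/4)$ whose translates lie in $\Lambda^\alpha(R)$. Then $\|f_*(\cdot+y)-f_*\|_2\ge c|y|$ for $|y|\le1/8$. Put $\chi(t)=\min\{8t,1,8(1-t)\}$ and $\tau'=\tau/32$. For $\mu\in\{0,1/(2\sqrt M)\}$, let $\zeta$ be a random sign with mean $\mu$, and take

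$$f=f_*(\cdot+\mu\tau'),\qquad T_i=t_i+(\zeta-\mu)\tau'\chi(t_i).$$

This law lies in $\mathcal B(\tau)$. We have $f(T_i)=f_*(t_i+\zeta\tau')$ for every $i$, since both sides vanish when $\chi(t_i)<1$. The data thus depend on $\mu$ only through the law of $\zeta$, and the divergence is at most $2M\cdot(4M)^{-1}\le1$. The risk is at least $c\tau^2/M$.

*(d) The term $\tau^4$, over $\mathcal V(\tau)$.* Put $p_0=\tau^2/4$. For $y\in\{0,\tau^2/32\}$ take $f=f_*(\cdot+y)$. With probability $1-p_0$, set $T_i=t_i-y\chi(t_i)$ for all $i$. With probability $p_0$, set

$$T_i=\mathbf 1\Big\{U<t_i+y\,\frac{1-p_0}{p_0}\,\chi(t_i)\Big\}\quad\text{for all }i.$$

Since $y/p_0\le1/8$, the threshold is a nondecreasing function of $t_i$ with values in $[0,1]$. Hence the $T_i$ are ordered, $\mathbb ET_i=t_i$, and $\mathbb E\delta_i^2\le y^2+p_0\le\tau^2$. In the first case $f(T_i)=f_*(t_i)$, and in the second $f(T_i)=0$. The distribution of the data does not depend on $y$, so the risk is at least $c\tau^4$. ∎

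### A.3 Proof of Theorem 3.1: lower bound

By Theorem 2.1, it is enough to show that $\mathcal R(\mathcal B(\tau))\ge cb^{2\alpha}w/h$ for each $2\le j\le K$ and each triple $(b,w,h)$ allowed in (3). If $b\le8\tau_*$, this follows from the bound $c\psi_0$. Assume therefore that $b>8\tau_*$, and put

$$a=b^\alpha(w/\tau)^j\le h^{\alpha-2}w^2 .$$

We construct hypotheses whose noiseless intensities share their first $j-1$ moments. Bounding divergences between Gaussian mixtures by moment matching is a known technique; see [14, 6] and, for alignment problems, Bandeira *et al.* [2]. Below, $\eta$ and $\eta'$ are small positive constants.

**The signals.** Fix $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$ and $\varphi(t)=(t-1/4)^2$ on $[1/4,3/4]$. Take $\lfloor1/h\rfloor$ disjoint intervals $(y,y+h)$ in $[0,1]$. On each of them put

$$f_0(t)=\eta\,a\,(h/w)^2\varphi\big((t-y)/h\big),$$

and put $f_0=0$ elsewhere. With $z=y+h/4$, we have

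$$f_0(t)=\eta a\Big(\frac{t-z}w\Big)^2,\qquad f_0'(t)\ge\frac{\eta a}{4w}\qquad\text{on }[z+w/8,\ z+w/2]. \tag{6}$$

In each $[z+w/4,z+3w/8]$, place $\lfloor w/b\rfloor$ disjoint intervals $(y_\kappa,y_\kappa+b/8)$. Put $\gamma_\kappa(t)=\eta\eta'b^\alpha\varphi(8(t-y_\kappa)/b)$. Since $a(h/w)^2\le h^\alpha$, all the signals $f_\xi=f_0+\sum\xi_\kappa\gamma_\kappa$ lie in $\Lambda^\alpha(R)$ for small $\eta$. Moreover

$$\sum_\kappa\|\gamma_\kappa\|_2^2\ge c(\eta\eta')^2\,b^{2\alpha}w/h. \tag{7}$$

**The shifts.** We use (5). If $\Omega_g$ meets the support of no $\gamma_\kappa$, take $S_g=g\lambda$. Otherwise $\Omega_g$ lies in one of the intervals in (6), because $\lambda\le w/16$. For such $g$ we define $S_g$ using the probabilities

$$\pi_\theta(\nu)=2^{-j}\binom j\nu\big(1+\theta(-1)^{j-\nu}\big),\qquad\nu=0,\dots,j,\quad|\theta|\le\tfrac12 .$$

Let $\Phi(v)=z+w\sqrt{v/(\eta a)}$ be the local inverse of $f_0$, and put $s=\eta a\lambda/(32jw)$. By (6), $\Phi$ maps $[f_0(g\lambda)-js,\ f_0(g\lambda)+js]$ into $[g\lambda-\lambda/8,\ g\lambda+\lambda/8]$. By monotonicity and continuity, there is $v_g\in[f_0(g\lambda)-js,\ f_0(g\lambda)]$ such that the points $x_\nu=\Phi(v_g+s\nu)$ satisfy $\sum_\nu\pi_0(\nu)x_\nu=g\lambda$. Consequently

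$$\sum_\nu\pi_\theta(\nu)x_\nu=g\lambda+\theta\Delta,$$

where $2^j\Delta$ is a $j$-th finite difference of $\Phi$ with step $s$. On $(0,\eta a]$ we have $|\Phi^{(j)}|\ge cw(\eta a)^{-j}$. The mean value theorem for finite differences gives

$$|\Delta|\ge c'w(\tau/w)^j,$$

where $c'$ depends only on $j$.

Put $\varepsilon=4\eta'b^\alpha w/a=4\eta'w(\tau/w)^j$. Fix $\eta'=\min(1/96,c'/16)$, so that $\varepsilon\le\lambda/8$ and $\varepsilon\le|\Delta|/4$. We have $|f_\xi-f_0|\le\eta\eta'b^\alpha$. By (6) and the intermediate value theorem, the equation $f_\xi(t)=v_g+s\nu$ has a solution in $[x_\nu-\varepsilon,x_\nu+\varepsilon]\subset\Omega_g$. Let $x_\nu^\xi$ be the smallest one in this interval.

The affine function $\theta\mapsto\sum_\nu\pi_\theta(\nu)x_\nu^\xi-g\lambda$ is within $\varepsilon$ of $\theta\Delta$, so it has opposite signs at $\theta=\pm1/2$. Let $\theta_g(\xi)$ be its unique zero, and let $S_g=x_\nu^\xi$ with probability $\pi_{\theta_g(\xi)}(\nu)$. Then $\mathbb ES_g=g\lambda$, and (5) defines a law $P_\xi\in\mathcal B(\tau)$.

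The possible values $v_g+s\nu$ of $f_\xi(S_g)$ do not depend on $\xi$. Their probabilities depend on $\xi$ only through the restriction of $f_\xi$ to $\Omega_g$.

**The divergence.** Since $s\le\eta b^\alpha(w/\tau)^{j-1}$, we have

$$nMb\,\ell^{\,j-1}s^{2j}\le\eta^{2j}\,\Gamma_j(b,w)\le\eta^{2j}. \tag{8}$$

As $nb\ge\ell$, this implies $\ell s^2\le\eta^2$.

Reveal the variable $U$ of each spectrum, which can only increase the divergence. Given $U$, the observations attached to different $g$ are independent. Node $g$ receives $n_g\le n\lambda+1\le2\ell$ observations. When $n_g\ge1$ their mean is sufficient, and after standardization it has density

$$\phi_\theta(y)=\sum_\nu\pi_\theta(\nu)\,\phi(y-\nu\zeta_g),\qquad\zeta_g=s\sqrt{n_g}/\sigma,$$

where $\phi$ is the standard normal density. For small $\eta$ we have $\zeta_g\le1$. For $\theta,\theta'\in[-1/2,1/2]$,

$$|\phi_\theta(y)-\phi_{\theta'}(y)|\le\zeta_g^j\sup_{0\le v\le j}|\phi^{(j)}(y-v)|,\qquad\phi_{\theta'}(y)\ge2^{-j-1}\phi(y).$$

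Hence the $\chi^2$ divergence between these densities, and so their Kullback–Leibler divergence, is at most $C\zeta_g^{2j}$.

Changing $\xi_\kappa$ affects only the nodes for which $\Omega_g$ meets the support of $\gamma_\kappa$. The design points attached to these nodes lie within $2\lambda$ of that support, so there are at most $nb$ of them. By (8), the divergence for all $M$ spectra is at most

$$CMs^{2j}\ell^{\,j-1}nb\le C\eta^{2j}\le1$$

for small $\eta$. Now (F3) and (7) give the result. ∎

### A.4 Proof of Theorem 3.1: upper bound

Fix $f\in\Lambda^\alpha(R)$ and $P\in\mathcal B(\tau)$. Let $p_f$ be the Taylor polynomial of degree $d$ of $f$ at $x$. We assume $L\ge12d(d+1)$ throughout. Until $L$ is fixed, $C$ does not depend on $L$, whereas $C_L$ may.

#### One correction step

**Lemma A.1** *There is $C_0=C_0(\alpha,R)$ with the following property. Let $b\in[L\tau_*,1]$ be dyadic, and let $p$ be a nonrandom polynomial with $\|p-p_f\|_{(b)}\le L$. If the order $K+1$ is not active, then*

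$$\mathbb P\big(\|p+\hat q(p,b)-p_f\|_{(b)}>C_0+1\big)\le C_L\Big\{\frac{\tau^4}{M^2b^{4\alpha}}+\frac1{nMb^{2\alpha+1}}+\sum_{j=2}^m\frac1{\Gamma_j(b,w)}\Big\}.$$

*Proof.* Put $e=f-p$. All the $t_i\in I$, and the corresponding $T_i$, lie in $[x-2b,x+2b]\cap[0,1]$. On this set, Taylor expansion at $x$ gives

$$|p^{(\nu)}|\le Cuw^{1-\nu}\quad(1\le\nu\le d),\qquad|e|\le CLb^\alpha,\qquad|e'|\le CLb^{\alpha-1}. \tag{9}$$

Also $u\le R+L$.

We claim that $|p'|\ge cu$ on $I$. If $u>0$, then $p'$ has at most $d-1$ complex roots. Each root is at distance less than $b/(3d)$ from at most three of the $3d$ parts in step 2. So some part is at distance at least $b/(3d)$ from all the roots. For $t$ in that part, factorizing $p'$ gives $|p^{(\nu)}(t)|b^{\nu-1}\le C|p'(t)|$. Expanding $p$ at $t$ then gives $u\le C|p'(t)|$, and the claim follows from the choice of $I$.

*Bias.* Dropping the superscript $k$, put

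$$D_i=p(T_i)-p(t_i),\qquad Z_i=f(T_i)-p(t_i)=D_i+e(T_i).$$

By (9), $|D_i|\le Cu\tau$. If $m\ge2$ and $t\in I$, write $p(t+wy)-p(t)=p'(t)wF(y)$. By (9) and the claim, $F(y)=y+O(y^2)$ is a polynomial with coefficients bounded by $C$. The coefficients $\kappa_1=1,\kappa_2,\dots,\kappa_m$ of its inverse series are polynomials in those of $F$, so they are bounded too. We have $c_j(t)=(p'(t)w)^{1-j}\kappa_j$, and hence

$$|c_j(t)|\le Ca^{1-j}. \tag{10}$$

The polynomial $\sum_{j\le m}\kappa_jF(y)^j-y$ has bounded coefficients and is divisible by $y^{m+1}$. Take $y=\delta_i/w$ and use $\mathbb E\delta_i=0$. Since the order $m+1$ is not active,

$$\Big|\mathbb E\Big\{D_i+\sum_{j=2}^mc_j(t_i)D_i^j\Big\}\Big|\le Ca(\tau/w)^{m+1}\le Cb^\alpha . \tag{11}$$

For $m=1$, (11) follows directly from Taylor's formula and (9). Next, since $L\tau\le b$,

$$|e(T_i)-e(t_i)|\le Cb^\alpha . \tag{12}$$

Now let $2\le j\le m$ and $A=A_j(i)$. The order $2$ is active, so $Lb^\alpha<Lu\tau^2/w\le u\tau$. Hence the block average of the $Z_i$ satisfies $|\bar Z_A|\le Cu\tau$. The two conditions in (2) give the identity

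$$\mathbb E|T_{i'}-T_i|=|t_{i'}-t_i| .$$

Together with (9) and $|A|-1\le2(\ell_j-1)$, it yields

$$\mathbb E|\bar Z_A-D_i|\le CLb^\alpha+Cu\,\frac{\ell_j-1}n\le Cb^\alpha\{L+(w/\tau)^{j-1}\}.$$

By (10) and $L\le w/\tau$,

$$|c_j(t_i)|\ \mathbb E|\bar Z_A^j-D_i^j|\le C(\tau/w)^{j-1}\,\mathbb E|\bar Z_A-D_i|\le Cb^\alpha . \tag{13}$$

By (F4), $\mathbb EV_i=\mathbb E\{Z_i+\sum_{j=2}^mc_j(t_i)\bar Z_{A_j(i)}^j\}$. Thus (11)–(13) give $|\mathbb EV_i-e(t_i)|\le Cb^\alpha$. On $I$, the function $e$ differs from the polynomial $p_f-p$ by at most $Cb^\alpha$. Least squares reproduces polynomials, so (4) gives

$$\|p+\mathbb E\hat q-p_f\|_{(b)}\le C_0,$$

with $C_0$ independent of $L$ and $\sigma$.

*Fluctuations.* Fix $\nu$ and write $b^\nu(\hat q-\mathbb E\hat q)^{(\nu)}(x)=\Sigma_1+\Sigma_2$, where $\Sigma_1$ is the conditional expectation given the shifts. We have $|Z_i-e(t_i)|\le R\tau$ and $|c_j(t_i)\bar Z_A^j|\le Cu\tau$. By (4), $\Sigma_1$ is therefore the mean of $M$ independent centered variables bounded by $C_L\tau$. So

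$$\mathbb E\Sigma_1^4\le C_L\tau^4/M^2 .$$

The variable $\Sigma_2$ is a sum of $m$ conditionally centered terms, one for each order. The linear term has variance at most $C/(nMb)$. For the order $j\ge2$, the blocks are conditionally independent. By (4), (10) and (F4), the conditional variance of this term is at most

$$\frac CM\cdot\frac{nb}{\ell_j}\cdot\Big(\frac{\ell_j}{nb}\Big)^2a^{2-2j}\cdot\frac1{\ell_j}\Big(\frac1{\ell_j}+u^2\tau^2\Big)^{j-1}\le\frac C{nMb}\big\{(a^2\ell_j)^{1-j}+1\big\}.$$

Since $j$ is active, $a>b^\alpha(w/\tau)^j$. With the definition of $\ell_j$, this gives

$$a^2\ell_j\ge\max\{a^2,\ a\,n\tau\,b^\alpha(w/\tau)^j\}\ge\ell\,b^{2\alpha}(w/\tau)^{2j}.$$

Therefore

$$\mathbb E\Sigma_2^2\le\frac C{nMb}+Cb^{2\alpha}\sum_{j=2}^m\frac1{\Gamma_j(b,w)} .$$

Apply Markov's inequality to the events $|\Sigma_1|>b^\alpha/2$ and $|\Sigma_2|>b^\alpha/2$, and sum over $\nu$. ∎

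#### The signal near its critical points

The next lemma uses a stopping-time decomposition of the kind used by Fefferman and Phong [13].

**Lemma A.2** *There is a finite partition of $[0,1]$ into intervals $Q$, and for each $Q$ a set $\mathcal Z_Q$ of at most $C$ points containing its endpoints, with the following properties. For $x\in Q\setminus\mathcal Z_Q$, put $h=|Q|$ and $\rho=\rho(x)=\mathrm{dist}(x,\mathcal Z_Q)$. Then*

*(i) $|f^{(\nu)}(x)|\le Ch^{\alpha-\nu}$ for $2\le\nu\le d$;*

*(ii) if $h>\tau$, then $\rho^{\alpha-1}+\sum_{\nu=2}^d|f^{(\nu)}(x)|\rho^{\nu-1}\le C|f'(x)|$.*

*Proof.* Put $R_\nu=2^{d+1-\nu}R$. Starting from $[0,1]$, bisect an interval $Q$ whenever $|Q|>\tau$ and $\sup_Q|f^{(\nu)}|\le R_\nu|Q|^{\alpha-\nu}$ for all $2\le\nu\le d$. The terminal intervals form the partition. Each inherits (i) from its parent, or from the definition of $\Lambda^\alpha(R)$ if it is $[0,1]$. If $h\le\tau$, let $\mathcal Z_Q$ consist of the endpoints.

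Suppose that $h>\tau$. Let $s\in\{2,\dots,d\}$ be the largest index for which $S=\sup_Q|f^{(s)}|>R_sh^{\alpha-s}$. The oscillation of $f^{(s)}$ on $Q$ is at most $R_{s+1}h^{\alpha-s}<S/2$. This follows from the maximality of $s$ if $s<d$, and from the Hölder condition if $s=d$. Hence

$$Rh^{\alpha-s}\le S/2\le|f^{(s)}|\le S\quad\text{on }Q. \tag{14}$$

By Rolle's theorem, each of $f',\dots,f^{(s-1)}$ has at most $d$ zeros in $Q$. Let $\mathcal Z_Q$ consist of these zeros and the endpoints.

Consider the statement

$$|f^{(\nu)}(y)|\ge c|f^{(\nu)}(x)|\quad\text{whenever }x\in Q\setminus\mathcal Z_Q\text{ and }|y-x|\le\rho(x)/2. \tag{15}$$

It holds for $\nu=s$ by (14). Suppose that it holds for some $\nu\in\{2,\dots,s\}$. Neither $f^{(\nu-1)}$ nor $f^{(\nu)}$ vanishes on $(x-\rho,x+\rho)$, so $|f^{(\nu-1)}|$ is monotone there. Integrate $|f^{(\nu)}|$ from $x$ over a length $\rho/2$, in the direction in which $|f^{(\nu-1)}|$ decreases. This gives

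$$|f^{(\nu-1)}(x)|\ge c\rho(x)|f^{(\nu)}(x)| . \tag{16}$$

So the derivative of $\log|f^{(\nu-1)}|$ is bounded in absolute value by $C/\rho$. Since $\rho(y)\ge\rho(x)/2$ when $|y-x|\le\rho(x)/2$, statement (15) follows for $\nu-1$.

By induction, (16) holds for $2\le\nu\le s$. Hence $|f^{(\nu)}(x)|\rho^{\nu-1}\le C|f'(x)|$ for $\nu\le s$. By (i) and $\rho\le h$, each remaining term in (ii) is at most $Ch^{\alpha-s}\rho^{s-1}$. By (14), this is at most $C|f^{(s)}(x)|\rho^{s-1}\le C|f'(x)|$. ∎

**Lemma A.3** *Let $x\in Q\setminus\mathcal Z_Q$, $b\in[L\tau_*,1]$ and $\|p-p_f\|_{(b)}\le L$. If the order $2$ is active, then*

$$w\ge\rho/C_L\qquad\text{and}\qquad a\le C_L\max(h,w)^{\alpha-2}w^2 .$$

*Proof.* The first bound is trivial if $\rho\le b$. Otherwise $h>\tau$, and Lemma A.2(ii) applies. Activity gives $u>b^\alpha w/\tau^2\ge L^2b^{\alpha-1}$, so $|f'(x)|\le u+Lb^{\alpha-1}\le2u$. For $2\le\nu\le d$,

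$$|p^{(\nu)}(x)|\rho^{\nu-1}\le|f^{(\nu)}(x)|\rho^{\nu-1}+L\rho^{\alpha-1}\le C_Lu .$$

Taking $C_L\ge1$, the maximality of $w$ gives $w\ge\rho/C_L$.

For the second bound, if $w=1$ then $a=u\le R+L$. If $w<1$, then $u=|p^{(\nu)}(x)|w^{\nu-1}$ for some $\nu\ge2$. By Lemma A.2(i) and $b\le w$,

$$a=|p^{(\nu)}(x)|w^\nu\le(Ch^{\alpha-\nu}+Lb^{\alpha-\nu})w^\nu\le C_L\max(h,w)^{\alpha-2}w^2 .\qquad\text{∎}$$

#### The pointwise risk

Now fix

$$L=\max\{R,\ 12d(d+1),\ 2^\alpha(C_0+1)+1\},$$

and absorb $C_L$ into $C$. Say that scale $b$ *fails* if $\|p_b+\hat q(p_b,b)-p_f\|_{(b)}>C_0+1$. Let $\hat b$ be the first scale that fails. If none fails, let $\hat b$ be the terminal scale, which is less than $L\tau_*$.

Initially $\|p_1-p_f\|_{(1)}\le R\le L$. Suppose that $\|p_b-p_f\|_{(b)}\le L$ and that $b$ does not fail. Then $\|\hat q\|_{(b)}\le2L$, so $\hat q$ is kept, and

$$\|p_{b/2}-p_f\|_{(b/2)}\le2^\alpha(C_0+1)+1\le L .$$

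Hence $\|p_{\hat b}-p_f\|_{(\hat b)}\le L$. At every step, failing or not, $|p_{b/2}(x)-p_b(x)|\le(2L+1)b^\alpha$. It follows that $|\tilde f(x)-f(x)|\le C\hat b^\alpha$, and

$$\mathbb E(\tilde f(x)-f(x))^2\le C\tau_*^{2\alpha}+C\sum_{b\ge L\tau_*}b^{2\alpha}\,\mathbb P(\hat b=b). \tag{17}$$

For $b\ge L\tau_*$, the event $\{\hat b=b\}$ implies the event of Lemma A.1 for one of the polynomials $p\in\mathcal L_b$ with $\|p-p_f\|_{(b)}\le L$. These polynomials are nonrandom, and there are at most $(2L+1)^{d+1}$ of them.

Put $\psi=\psi_0+\sum_{j=2}^K\psi_j$. For $2\le j\le K$, define $\beta_j(w)$ by $\Gamma_j(\beta_j(w),w)=1$, and put $\beta_{K+1}=\infty$. Let

$$b_j(w,h)=\min\big\{w,\ (h^{\alpha-2}w^{2-j}\tau^j)^{1/\alpha},\ \beta_j(w)\big\}.$$

We claim that

$$\frac wh\,b_j(w,h)^{2\alpha}\le\psi\qquad(0<w\le h\le1,\ \ 2\le j\le K+1). \tag{18}$$

For $j\le K$ this is the definition (3). For $j=K+1$, put $(B,W,H)=(b_j(w,h),w,h)/\tau$. Then $B\le W\le H$ and $B^\alpha W^{j-2}\le H^{\alpha-2}$. If $B\le1$, clearly $B^{2\alpha}W/H\le1$. If $B>1$, the inequality $j\ge\max\{\alpha,2\alpha(\alpha-2)\}$ gives

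$$(H/W)^{\alpha-2}\ge B^\alpha W^{j-\alpha}\ge B^j\ge B^{2\alpha(\alpha-2)},$$

with the same conclusion. So the left side of (18) is at most $\tau^{2\alpha}$ when $j=K+1$.

For $x\in Q\setminus\mathcal Z_Q$ and $h=|Q|$, put $z_0=\psi_0^{1/(2\alpha)}$ and

$$z(x)=\max_{2\le j\le K+1}\ \sup_{\rho(x)/C_1\le w\le1}b_j\big(w,\max(h,w)\big),$$

where $C_1\ge1$ is the constant of Lemma A.3. Consider one of the polynomials $p$ above, and suppose that an order $j\le K+1$ is active. By $b\le w$, activity and Lemma A.3, the first two entries in the minimum defining $b_j(w,\max(h,w))$ are at least $cb$. If $j\le K$, this gives

$$\min\Big\{1,\frac1{\Gamma_j(b,w)}\Big\}=\min\Big\{1,\frac{\beta_j(w)}b\Big\}^{2j\alpha+1}\le C\Big(\frac{z(x)}b\Big)^{2\alpha+1}.$$

If $j=K+1$, it gives $z(x)\ge cb$, so any probability is at most $C(z(x)/b)^{2\alpha+1}$. This covers the case excluded from Lemma A.1. The first two terms in that lemma, truncated at $1$, are at most $(z_0/b)^{2\alpha+1}$. In all cases,

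$$\mathbb P(\hat b=b)\le C\min\Big\{1,\frac{z_0+z(x)}b\Big\}^{2\alpha+1}.$$

Summing the two geometric series in (17), we obtain

$$\mathbb E(\tilde f(x)-f(x))^2\le C\psi_0+Cz(x)^{2\alpha}. \tag{19}$$

#### Integration

Fix $Q$ with $|Q|=h$. By (18), the values $w\ge h$ contribute at most $\psi$ to $z(x)^{2\alpha}$. Put $w_i=2^{-i}h$ for $i\ge0$. For $w\in[w_i/2,w_i]$ we have $b_j(w,h)\le Cb_j(w_i,h)$. The set $\{x\in Q:\rho(x)\le C_1w_i\}$ has measure at most $Cw_i$. Therefore

$$\int_Qz(x)^{2\alpha}dx\le h\psi+C\sum_{j=2}^{K+1}\sum_{i\ge0}w_i\,b_j(w_i,h)^{2\alpha}.$$

By (18), every term of the inner sum is at most $h\psi$. As a function of $w$, the quantity $w\,b_j(w,h)^{2\alpha}$ is the minimum of at most three power functions, with exponents

$$2\alpha+1,\qquad5-2j,\qquad1-\frac{4\alpha j(j-1)}{2j\alpha+1}.$$

None of these is zero. The terms at which a given power function attains the minimum are thus distinct members of a geometric sequence with a fixed ratio different from $1$. They are all bounded by $h\psi$, so their sum is at most $Ch\psi$.

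Hence $\int_Qz^{2\alpha}\le C|Q|\psi$. Summing over $Q$ and using (19) gives $\mathbb E\|\tilde f-f\|_2^2\le C\psi$. ∎

### A.5 Proof of Corollary 3.1 and computation of Table 1

Let $\tau\ge1/n$. Put $\varrho=n\tau^{2\alpha+1}$ and $(B,W,H)=(b,w,h)/\tau$. Then $\psi_j/\tau^{2\alpha}$ is the supremum of $B^{2\alpha}W/H$ subject to

$$B\le W\le H\le1/\tau,\qquad B^\alpha W^{j-2}\le H^{\alpha-2},\qquad M\varrho^jB^{2j\alpha+1}W^{2j(j-1)}\le1. \tag{20}$$

Also $(nM)^{-2\alpha/(2\alpha+1)}=\tau^{2\alpha}(M\varrho)^{-2\alpha/(2\alpha+1)}$.

**Sufficiency.** The condition of the corollary keeps $M\varrho^j$ bounded away from zero for $1\le j\le K$, and gives $\tau^2/M=O(\tau^{2\alpha})$. Hence $\psi_0=O(\tau^{2\alpha})$. In (20), $B\ge1$ implies $W\ge1$, so the last constraint keeps $B$ bounded. Hence $\psi_j=O(\tau^{2\alpha})$.

**Necessity.** The term $\tau^2/M$ forces $\tau^{2-2\alpha}=O(M)$. Suppose that $M\varrho^K\to0$ along a subsequence. Then $\tau^{2\alpha}\le\varrho\to0$. Fix $B>1$. By the definition of $K$, one of the following choices is available.

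- If $K<\alpha$, take $W=H=B^{\alpha/(\alpha-K)}$. The objective equals $B^{2\alpha}$.
- If $K<2\alpha(\alpha-2)$, take $W=B$ and $H=B^{1+K/(\alpha-2)}$. The objective equals $B^{2\alpha-K/(\alpha-2)}$.

In either case the triple eventually satisfies (20) with $j=K$, and the objective is a positive power of $B$. Since $B$ is arbitrary, $\psi_K/\tau^{2\alpha}$ is unbounded. ∎

**Table 1.** Here $\alpha=3$, $\tau=1/n$ and $M\varrho^j\asymp n^{\beta-6j}$. Triples with $B<1$ contribute at most $n^{-6}$, so assume $B\ge1$.

For $j=2$, we have $B^3\le n$, and the objective is at most

$$\min(B^6,B^3W)\le\min\{n^2,(B^{13}W^4)^{6/25}\}.$$

The bound that follows from (20) is attained with $W=H=B^3$. For $j=3,4,5$, the objective is at most $B^3W^{3-j}\le B^{6-j}$. The choice $W=B$, $H=B^{j+1}$ attains this value, and is feasible whenever some triple with the same $B$ is.

Consequently $n^{-6}+\psi_j\asymp n^{-6+\max(0,e_j)}$, where

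$$e_2=\min\Big\{2,\frac{6(12-\beta)}{25}\Big\},\qquad e_j=(6-j)\min\Big\{\frac1{j+1},\frac{6j-\beta}{2j^2+4j+1}\Big\}\quad(j=3,4,5).$$

Comparing these with $\psi_0\asymp n^{-6(1+\beta)/7}+n^{-6}$ gives the table.
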